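# Returning from Local Minima at Infinity in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss surface of a sigmoid network has suboptimal local minima at infinity, where saturated neurons make the network predict the mean of the targets. Can gradient descent converge to one of them? We prove that it cannot, for any depth, widths, data and initialization. Started at parameters of norm at most $R$, it travels a distance $O(R^2)$ while its loss is at least that of the best constant. The outcome depends on how fast the activation function saturates. For a family of activation functions with tails $\exp(-|z|^p)$, the worst-case distance is of order $R^{2/(2-p)}$ for $1\le p<2$ and $\exp(\Theta(R^2))$ for $p=2$. For $p>2$, an open set of initializations is trapped at infinity, however wide the network. The proof rests on a Łojasiewicz inequality for the entire parameter space: away from finitely many loss values, the gradient of a sigmoid network of any depth is at worst exponentially small in the norm of the parameters. The inequality also gives sharp lower bounds on the growth and on the excess loss of every divergent gradient flow.

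## I. Introduction

Neurons with a bounded activation function saturate. As their parameters grow they stop responding to the input, and the loss surface flattens toward a limit. This limit can be a local minimum in its own right. Sprinkhuizen-Kuyper and Boers [21] found such minima for the XOR problem. Petzka and Sminchisescu [19, Theorem 4] showed that, for almost every data set, they occur in every sigmoid network with at least two neurons in each hidden layer. In their construction the biases of the last hidden layer are infinite, and the network outputs the mean of the targets. They point out that gradient descent may diverge toward such points.

We ask whether it ever does. At a finite local minimum of an analytic function, gradient flow that starts nearby stays nearby [1]. At infinity this can fail, because the other parameters have time to move while a bias covers an infinite distance. A saturated sigmoid neuron with bias $b$ and outgoing weight $v$ contributes roughly a multiple of $ve^{-b}$ to the loss, and the gradient flow of $ve^{-b}$ conserves $b+v^2/2$. The neuron therefore pays for further saturation with its outgoing weight, and it turns back when that weight is used up.

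This picture is only a heuristic. In a deep network all layers move at once, and the leading contributions of different neurons and samples can cancel. A proof has to control how flat the loss can be in every direction to infinity. We obtain this control from a new global gradient inequality and combine it with the convexity of the loss in the output layer.

The result is that a sigmoid network whose parameters diverge under gradient descent always ends up strictly better than the best constant. The minima of [19] thus attract no trajectory at all. The same is not true for all bounded, increasing, analytic activation functions. Within a family that contains the sigmoid, the behavior changes exactly at Gaussian tails.

## II. Related Work

Suboptimal local minima at finite parameter values were constructed by Fukumizu and Amari [11] and extended to wide and deep networks in [19, 5]. Ding, Li and Sun [6] classify the points of the resulting plateaus in two-layer networks.

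The closest work on minima at infinity is by Josz and Li [12]. They rule out a setwise notion of such minima by showing that gradient trajectories are bounded. For sigmoid networks they obtain boundedness with one neuron per layer and a single data point. Our bound holds for all widths and data sets, down to the loss of the best constant, which is zero for a single data point. Below that level trajectories do diverge, and Martinelli et al. [18] observe that they often follow flat channels to infinity.

Two general results describe divergent trajectories. Kranz et al. [13] show that gradient flow on such networks either converges or tends to infinity, with the loss approaching an asymptotic critical value. Do, Jentzen and Kuckuck [7] prove that divergent trajectories converge in direction. Both results rest on o-minimality and apply on both sides of the threshold found here, so they cannot decide our question. Rates of divergence are known for linear and homogeneous classifiers [20, 17], and homogeneous networks have exact conservation laws [10]. Sigmoid networks are not homogeneous.

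Gradient inequalities have been used to bound the length of trajectories since Łojasiewicz [16], and in discrete time since [2]. These inequalities, like Kurdyka's extension [14], concern bounded sets. Loi [15] proves global Łojasiewicz inequalities for analytic functions definable with the exponential function. In that generality the weight at infinity has to be an iterated exponential. We need a single exponential with the correct exponent.

## III. Main Results

We use the setting of [19]. A **regression network** $f$ is fully connected and has at least one hidden layer, a bias at every neuron, and one output neuron without activation function. Its parameters form the vector $\mathbf w\in\mathbb R^M$. For a **data set** $(x_\alpha,y_\alpha)_{1\le\alpha\le N}$ with pairwise different inputs and mean target $\bar y$, the **squared loss** and the **loss of the best constant** are

$$\mathcal L(\mathbf w)=\sum_\alpha (f(x_\alpha)-y_\alpha)^2,\qquad \mathcal L_c=\sum_\alpha(\bar y-y_\alpha)^2 .$$

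We consider the activation functions

$$\sigma_p(z)=\frac1{1+e^{-\phi(z)}},\qquad \phi(z)=z(1+z^2)^{(p-1)/2},\qquad p\ge1 .$$

They are analytic and strictly increasing with image $(0,1)$, so they belong to the class $\mathcal A$ of [19]. The function $\sigma_1$ is the usual sigmoid, and $\sigma_2$ has Gaussian tails. All results except Theorem 5 are also proved for $\tanh$, which counts as a case of $p=1$.

### A. Local Minima That Attract No Trajectory

**Definition 1** (cf. [19, 21]). A **local minimum at infinity** with value $\lambda$ is a point of $[-\infty,\infty]^M\setminus\mathbb R^M$ at which $\mathcal L$ has the limit $\lambda$, and which has a neighborhood whose finite points satisfy $\mathcal L\ge\lambda$.

The minima constructed in [19] have the value $\mathcal L_c$.

**Definition 2.** A **descent path** of a smooth function $h$ is either a solution of the **gradient flow** $\dot{\mathbf w}_t=-\nabla h(\mathbf w_t)$, or a sequence $\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla h(\mathbf w_t)$ with $0<\eta_t\le1$ and

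$$h(\mathbf w_{t+1})\le h(\mathbf w_t)-\tfrac{\eta_t}{2}\|\nabla h(\mathbf w_t)\|^2. \tag{1}$$

Condition (1) is the one that backtracking line search enforces.

**Theorem 3.** *Fix a regression network with $1\le p\le2$ and a data set. There is a constant $C$ with the following property. For every descent path of $\mathcal L$, with $R=1+\|\mathbf w_0\|$, the part of the path on which $\mathcal L\ge\mathcal L_c$ has length at most*

$$CR^{2/(2-p)}\quad\text{if }p<2,\qquad\qquad \exp(CR^2)\quad\text{if }p=2 .$$

*In particular, for the sigmoid and for $\tanh$ the length is at most $CR^2$.*

The theorem confines the iterates to a ball, on which the gradient is Lipschitz. By induction over the steps, it therefore also covers every constant step size below a threshold depending on $R$, until the loss first drops below $\mathcal L_c$.

Since the loss is monotone along a descent path, our question is answered as follows.

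**Corollary 4.** *For $1\le p\le2$, every unbounded descent path reaches a loss strictly below $\mathcal L_c$. No descent path converges to, or accumulates at, a local minimum at infinity with value $\mathcal L_c$.*

Both bounds and the restriction $p\le 2$ are optimal. To show this, we use the open set of data sets satisfying

$$0<x_{1,i}<x_{\alpha,i}\ \text{ for all coordinates } i \text{ and all }\alpha\neq1,\qquad y_1>\bar y. \tag{2}$$

**Theorem 5.** *Assume (2), and consider a network with one hidden layer of arbitrary width and activation function $\sigma_p$. For every $p\ge1$, the loss has suboptimal local minima at infinity with value $\mathcal L_c$. There are $c,C>0$ such that, for all large $R$, there is a nonempty open set of initializations of norm at most $CR$ from which gradient flow*

1. *travels at least $cR^{2/(2-p)}$ while $\mathcal L\ge\mathcal L_c$, if $p<2$;*
2. *travels at least $\exp(cR^2)$ while $\mathcal L\ge\mathcal L_c$, if $p=2$;*
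3. *converges to one of these local minima at infinity, if $p>2$.*

For $p\le2$, a gradient flow that never drops below $\mathcal L_c$ has finite length, so it converges to a finite critical point. For generic targets this point is not a minimum.

**Proposition 6.** *Fix $N\ge2$ inputs and a regression network with $1\le p\le2$. For almost every target vector, each gradient flow either drops below $\mathcal L_c$ or converges to a finite critical point that is not a local minimum. With one hidden layer, it drops below $\mathcal L_c$ from almost every initialization.*

### B. How Small Can the Gradient Be?

The loss is definable in the real field with exponentiation, which is o-minimal [22]. Its set $\mathcal V$ of **critical values** is definable and has measure zero by Sard's theorem, so it is finite. It contains $\mathcal L_c$, as one sees by setting all weights to zero and the output bias to $\bar y$.

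**Theorem 7.** *Fix a regression network with $p\ge1$ and a data set. There are $C>0$ and $\vartheta\in(0,1)$ such that, for all $\mathbf w\in\mathbb R^M$,*

$$\|\nabla\mathcal L(\mathbf w)\|\ \ge\ \min\Big\{\exp\big(-C(1+\|\mathbf w\|)^p\big),\ \operatorname{dist}(\mathcal L(\mathbf w),\mathcal V)^{\vartheta}\Big\}.$$

The first term has the same form as the tail of a single neuron. Depth and cancellation affect only the constants. This has consequences for all divergent trajectories, whatever their limiting loss.

**Theorem 8.** *Consider a sigmoid or $\tanh$ network and a gradient flow that does not converge in $\mathbb R^M$. Let $\mathcal L_\infty$ be its limiting loss. Then there is $c>0$ such that, for all large $t$,*

$$\max_{s\le t}\|\mathbf w_s\|\ge c\log t\qquad\text{and}\qquad\int_0^t(\mathcal L(\mathbf w_s)-\mathcal L_\infty)\,ds\ge c\log t .$$

*Hence the parameters converge whenever $\|\mathbf w_t\|=o(\log t)$ or $\mathcal L(\mathbf w_t)-\mathcal L_\infty=o(1/t)$.*

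Both rates are attained (Example 15). We prove Theorem 7 in Section V, Theorems 3 and 8 in Section VI, and Theorem 5 in Section VII. The proof of Proposition 6 is in the appendix.

## IV. Notation

We abbreviate $\langle\mathbf w\rangle=1+\|\mathbf w\|$. The parameters of the output layer are $\mathbf v=(v_0,v_1,\dots,v_m)$, where $v_0$ is the bias. The length of a descent path up to time $t$ is $\ell_t$.

Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The constants depend on the network and the data. They do not depend on the initialization, except in the proof of Theorem 8.

## V. A Gradient Inequality on the Entire Parameter Space

### A. Admissible Functions

Fix $p\ge 1$. A function on $\mathbb R^M$ is **admissible** if it is obtained from constants and coordinates by finitely many of the following operations:

- sums, products, and reciprocals of nowhere vanishing functions;
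- passing from $h$ to $e^h$, or from $e^h$ to $h$, provided that $|h(\mathbf w)|\le C\langle\mathbf w\rangle^p$ on $\mathbb R^M$.

By induction on the construction, partial derivatives of admissible functions are admissible.

Since the activation function is bounded, the pre-activation $n$ of any neuron on any sample satisfies $|n|\le C\langle\mathbf w\rangle$, however deep the neuron lies. If $n$ is admissible, then so are, in turn, $\log(1+n^2)$, $(1+n^2)^{(p-1)/2}$, $\phi(n)$, $e^{-\phi(n)}$ and $\sigma_p(n)$. The same holds for $\tanh n$. Hence $\mathcal L$ and $\|\nabla\mathcal L\|^2$ are admissible.

**Lemma 9.** *For every admissible $g$ there is $A\ge2$ such that*

$$0<|g(\mathbf w)|\le\exp(-A\langle\mathbf w\rangle^p)\quad\Longrightarrow\quad\|\nabla g(\mathbf w)\|\ge|g(\mathbf w)|^{1-1/A}.$$

### B. Proof of Lemma 9

We use the field $\mathbb T$ of logarithmic-exponential series, or transseries. Van den Dries, Macintyre and Marker [9] used this field to settle growth questions about functions built from exponentials. We need the following facts, for which see [9] and [3, Appendix A].

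- **(T1)** $\mathbb T$ is an ordered field with an exponential function, and it is an elementary extension of the real exponential field. That is, a first-order statement with real parameters holds in $\mathbb T$ if and only if it holds in $\mathbb R$. Some elements of $\mathbb T$ exceed all real numbers.
- **(T2)** There is an ordered multiplicative group $\mathfrak M\subset\mathbb T_{>0}$ of *monomials* such that $\mathbb T$ is an ordered subfield of the Hahn field $\mathbb R[[\mathfrak M]]$. The latter consists of the formal sums $\sum a_{\mathfrak m}\mathfrak m$ with real coefficients for which every nonempty subset of the support has a largest element. A nonzero sum has the sign of its leading coefficient.
- **(T3)** Write $a\in\mathbb T$ as $a_++r+a_-$, where $r\in\mathbb R$ and $a_+,a_-$ collect the monomials larger and smaller than $1$. Then $a_\pm\in\mathbb T$, the element $\exp(a_+)$ is a monomial, and $\exp(a_-)=\sum_k a_-^k/k!$.

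Classical proofs of the gradient inequality differentiate along an analytic arc. We use a derivation of $\mathbb R[[\mathfrak M]]$ instead, chosen so that it treats the exponentially small monomials caused by saturation as constants.

*Proof of Lemma 9.* Suppose that the implication fails for every $A\ge2$. This is a first-order statement. By (T1), we can take $A\in\mathbb T$ larger than all reals and find $\mathbf w\in\mathbb T^M$ with $g(\mathbf w)\ne0$ and

$$\Lambda:=-\log|g(\mathbf w)|\ge A\langle\mathbf w\rangle^p,\qquad \|\nabla g(\mathbf w)\|<|g(\mathbf w)|\,e^{\Lambda/A}. \tag{3}$$

Call $a\in\mathbb T$ *moderate* if $|a|\le\epsilon\Lambda$ for every real $\epsilon>0$. By (3), every element bounded in absolute value by a real multiple of $\langle\mathbf w\rangle^p$ is moderate. This includes the reals and the coordinates $w_i$.

Let $\mathfrak N$ be the group of monomials whose logarithm is moderate. We claim that

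$$a\text{ moderate},\quad \mathfrak m>1\text{ in the support of }a\quad\Longrightarrow\quad\mathfrak m\in\mathfrak N. \tag{4}$$

Indeed, $0<\log\mathfrak m\le\mathfrak m$, and $\mathfrak m$ is at most a real multiple of $|a|$.

*The derivation.* Let $\mathfrak d$ be the leading monomial of $g(\mathbf w)$. Then $|\log\mathfrak d+\Lambda|$ is bounded by a real number, so no power $\mathfrak d^k$ with $k\in\mathbb Z\setminus\{0\}$ lies in $\mathfrak N$. Hence there is a homomorphism $\chi$ from $\mathfrak N\mathfrak d^{\mathbb Z}$ to $(\mathbb R,+)$ that vanishes on $\mathfrak N$ and has $\chi(\mathfrak d)=1$. It extends to $\mathfrak M$ because $\mathbb R$ is divisible. Define

$$\delta\Big(\sum a_{\mathfrak m}\mathfrak m\Big)=\sum\chi(\mathfrak m)\,a_{\mathfrak m}\mathfrak m .$$

Since $\chi(\mathfrak m\mathfrak n)=\chi(\mathfrak m)+\chi(\mathfrak n)$, this standard construction gives a derivation of $\mathbb R[[\mathfrak M]]$. It vanishes on $\mathbb R$ and acts termwise on infinite sums.

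*The chain rule.* Let $a$ be moderate. By (4) we have $\delta a_+=0$, so $\delta a=\delta a_-$. The element $a_+$ is moderate as well. Therefore $\exp(a_+)\in\mathfrak N$ and $\delta\exp(a_+)=0$. By (T3),

$$\delta e^{a}=\exp(a_+)\,e^r\,\delta\exp(a_-)=e^a\,\delta a_-=e^a\,\delta a. \tag{5}$$

Whenever the construction of $g$ passes between $h$ and $e^h$, the bound on $h$ transfers to $\mathbb T$. So $h(\mathbf w)$ is moderate and (5) applies. At every step of the construction, $\delta$ thus obeys the same rule as a partial derivative, and induction gives

$$\delta\big(g(\mathbf w)\big)=\sum_i\partial_ig(\mathbf w)\,\delta w_i. \tag{6}$$

*The contradiction.* As $\chi(\mathfrak d)=1$, the left side of (6) has the same leading term as $g(\mathbf w)$. Its absolute value is therefore at least $|g(\mathbf w)|/2$.

If $\delta w_i\neq0$, its leading monomial $\mathfrak m$ belongs to the support of $w_i$ and lies outside $\mathfrak N$. By (4) we have $\mathfrak m<1$, and so $\mathfrak m\le e^{-\epsilon\Lambda}$ for some real $\epsilon>0$. Hence $\|\delta\mathbf w\|\le Ce^{-\epsilon\Lambda}$ with real $C,\epsilon>0$. Now (3) and (6) give

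$$\tfrac12\le C\exp\big(-(\epsilon-1/A)\Lambda\big).$$

This is impossible, because $1/A<\epsilon/2$ and $\Lambda$ exceeds all reals. ∎

### C. Proof of Theorem 7

The next lemma is the classical length estimate [16, 2], in the form that we need.

**Lemma 10.** *Let $h$ be smooth and $0<\epsilon<1$. Let $\mathbf w$ satisfy $h(\mathbf w)\ge0$ and $2h(\mathbf w)^\epsilon/\epsilon<1$. Assume that $\|\nabla h\|\ge h^{1-\epsilon}$ at all points of the closed unit ball around $\mathbf w$ where $0<h\le h(\mathbf w)$. Then a descent path of $h$ from $\mathbf w$ has length at most $2h(\mathbf w)^\epsilon/\epsilon$ for as long as $h\ge0$.*

*Proof.* At points of the ball with $h>0$, gradient flow satisfies

$$-\tfrac{d}{dt}h^\epsilon=\epsilon h^{\epsilon-1}\|\nabla h\|^2\ge\epsilon\|\dot{\mathbf w}_t\|.$$

For a discrete step from such a point, write $h_t=h(\mathbf w_t)$. If $h_{t+1}\ge0$, concavity and (1) give

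$$h_t^\epsilon-h_{t+1}^\epsilon\ge\epsilon h_t^{\epsilon-1}(h_t-h_{t+1})\ge\tfrac\epsilon2\|\mathbf w_{t+1}-\mathbf w_t\|.$$

Once $h=0$, the path cannot move without making $h$ negative. Integration or summation gives the claimed bound up to and including a first exit from the ball. The bound is less than $1$, so no exit occurs. ∎

*Proof of Theorem 7.* Let $G=\|\nabla\mathcal L\|^2$, and let $A$ be its constant from Lemma 9. Suppose that $\|\nabla\mathcal L(\mathbf w)\|<\exp(-C\langle\mathbf w\rangle^p)$.

Points $\mathbf w'$ of the unit ball around $\mathbf w$ satisfy $\langle\mathbf w'\rangle\le2\langle\mathbf w\rangle$. For large $C$, Lemma 9 therefore supplies the hypotheses of Lemma 10 with $h=G$ and $\epsilon=1/A$. The gradient flow of $G$ from $\mathbf w$ has length at most $2A\,G(\mathbf w)^{1/A}$, and it converges to a critical point $\mathbf w^*$ of $G$ in the ball. Lemma 9 forces $G(\mathbf w^*)=0$, so $\mathcal L(\mathbf w^*)\in\mathcal V$.

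Along this flow $\|\nabla\mathcal L\|$ does not increase. Consequently, for large $C$,

$$\operatorname{dist}(\mathcal L(\mathbf w),\mathcal V)\le2A\,\|\nabla\mathcal L(\mathbf w)\|^{1+2/A}\le\|\nabla\mathcal L(\mathbf w)\|^{1+1/A}.$$

The theorem follows with $\vartheta=A/(A+1)$. ∎

## VI. Proving the Return from Infinity

Fix a level $\lambda$ and a descent path of $\mathcal L$. We define the **excess loss** $E_t=\mathcal L(\mathbf w_t)-\lambda$ and the **accumulated excess loss**

$$P_t=\int_0^tE_s\,ds\qquad\text{or}\qquad P_t=\sum_{s<t}\eta_sE_s .$$

The **first step** shows that the path is captured once its excess loss is very small compared with the norm of the parameters.

**Lemma 11.** *For every $\lambda$ there is $K$, independent of the path, with the following property. If $0\le E_t\le\exp(-K\langle\mathbf w_t\rangle^p)$, then after time $t$ the path travels a distance less than $1$ for as long as $\mathcal L\ge\lambda$.*

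*Proof.* Since $\mathcal V$ is finite, there is $\gamma>0$ such that

$$\operatorname{dist}(\mu,\mathcal V)\ge\mu-\lambda\qquad\text{for all }\mu\in[\lambda,\lambda+\gamma]. \tag{7}$$

With $C,\vartheta$ from Theorem 7, choose $K$ such that $e^{-K}\le\gamma$ and $K\vartheta\ge2^pC$. Let $\mathbf w'$ lie in the unit ball around $\mathbf w_t$ and satisfy $0<\mathcal L(\mathbf w')-\lambda\le E_t$. At $\mathbf w'$, both terms of the minimum in Theorem 7 are at least $(\mathcal L(\mathbf w')-\lambda)^\vartheta$. After increasing $K$ if necessary, Lemma 10 applies with $h=\mathcal L-\lambda$ and $\epsilon=1-\vartheta$. ∎

The **second step** relates the length of the path to its accumulated excess loss.

**Lemma 12.** *If $s<t$ and $E_t>0$, then*

$$(\ell_t-\ell_s)^2\le2\,(P_t-P_s)\log(E_s/E_t).$$

*Proof.* For gradient flow, the Cauchy–Schwarz inequality gives

$$\Big(\int_s^t\|\nabla\mathcal L\|\Big)^2\le\int_s^tE\cdot\int_s^t\frac{\|\nabla\mathcal L\|^2}{E}=(P_t-P_s)\log\frac{E_s}{E_t}.$$

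For a sequence we use sums with the weights $\eta_k$, together with

$$\frac{\eta_k\|\nabla\mathcal L(\mathbf w_k)\|^2}{E_k}\le2\,\frac{E_k-E_{k+1}}{E_k}\le2\log\frac{E_k}{E_{k+1}}. \qquad\blacksquare$$

The **third step** is the only one specific to the level $\mathcal L_c$. The output layer can realize the best constant whatever the hidden layers do, so the standard regret estimate of convex optimization applies.

**Lemma 13.** *Let $\lambda=\mathcal L_c$ and $R=\langle\mathbf w_0\rangle$. If $E_t\ge0$, then $P_t\le CR^2$.*

*Proof.* The output layer $\bar{\mathbf v}=(\bar y,0,\dots,0)$ has loss $\mathcal L_c$ for all values of the hidden parameters. Convexity in $\mathbf v$ gives

$$\nabla_{\mathbf v}\mathcal L\cdot(\mathbf v-\bar{\mathbf v})\ge\mathcal L-\mathcal L_c.$$

Put $V=\frac12\|\mathbf v-\bar{\mathbf v}\|^2$. Gradient flow satisfies $\dot V\le-E$. A discrete step satisfies, by (1) and $\eta_k\le1$,

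$$V_{k+1}\le V_k-\eta_kE_k+\tfrac12\eta_k^2\|\nabla\mathcal L(\mathbf w_k)\|^2\le V_k-\eta_kE_k+E_k-E_{k+1}.$$

In both cases $P_t\le V_0+E_0$. This is at most $CR^2$ because the activations are bounded. ∎

*Proof of Theorem 3.* Take $\lambda=\mathcal L_c$, and fix a time $T$ with $E_T\ge0$. Put

$$D=R+\sqrt{2\mathcal L(\mathbf w_0)},$$

so that $1\le D\le CR$. By (1), no discrete step is longer than $D$.

For $k\ge0$, let $t_k$ be the first time at which $\ell_t\ge3^kD$. Whenever these times exist,

$$\ell_{t_k}\le2\cdot3^kD\qquad\text{and}\qquad\ell_{t_{k+1}}-\ell_{t_k}\ge3^kD .$$

Suppose that $t_{k+2}\le T$. After time $t_{k+1}$ the path still travels at least the distance $1$ while $\mathcal L\ge\mathcal L_c$. Lemma 11 therefore gives

$$E_{t_{k+1}}>\exp(-K\langle\mathbf w_{t_{k+1}}\rangle^p).$$

Moreover $\langle\mathbf w_{t_{k+1}}\rangle\le7\cdot3^kD$ and $E_{t_k}\le D^2$. Hence $\log(E_{t_k}/E_{t_{k+1}})\le C(3^kD)^p$, and Lemma 12 yields

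$$P_{t_{k+1}}-P_{t_k}\ge c\,(3^kD)^{2-p}. \tag{8}$$

If $\ell_T<9D$, there is nothing to prove. Otherwise let $n\ge2$ be the largest index with $t_n\le T$, so that $\ell_T<3^{n+1}D$. By (8) and Lemma 13,

$$\sum_{k=0}^{n-2}(3^kD)^{2-p}\le CR^2 .$$

For $p<2$, the last summand gives $3^nD\le CR^{2/(2-p)}$. For $p=2$, the sum gives $n\le CR^2$. Both bounds are independent of $T$, and the theorem follows. ∎

*Proof of Theorem 8.* Take $\lambda=\mathcal L_\infty$ and $p=1$. The flow has infinite length, so Lemma 11 implies

$$E_t>\exp(-K\langle\mathbf w_t\rangle)\qquad\text{for all }t. \tag{9}$$

From some time $t_0$ on, (7) applies to $\mu=\mathcal L(\mathbf w_t)$. Theorem 7 and (9) then give $\|\nabla\mathcal L(\mathbf w_t)\|\ge\exp(-C\langle\mathbf w_t\rangle)$. Therefore

$$E_{t_0}\ge\int_{t_0}^t\|\nabla\mathcal L\|^2\ge(t-t_0)\exp\Big(-2C\max_{s\le t}\langle\mathbf w_s\rangle\Big).$$

This proves the first bound, and it shows that $\ell_t\ge c\log t$ for large $t$.

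By Lemma 12 and (9), we have $\ell_t^2\le CP_t(1+\ell_t)$. Hence $P_t\ge c\log t$ for large $t$. ∎

## VII. Construction of Long Excursions and of Traps

### A. Networks with One Hidden Layer

Assume (2), and put $\kappa=y_1-\bar y>0$. Let $\tilde x_\alpha=(x_\alpha,1)$, and let $u_j$ collect the incoming weights and the bias of hidden neuron $j$. We write

$$n_{j\alpha}=u_j\cdot\tilde x_\alpha,\qquad z_j=n_{j1},\qquad \tau=1-\sigma_p,\qquad q=v_0+\sum_{j=1}^mv_j-\bar y .$$

The residuals are then

$$r_\alpha=f(x_\alpha)-y_\alpha=\bar y-y_\alpha+q-\sum_{j=1}^m v_j\tau(n_{j\alpha}).$$

Let $U_R$ be the open set on which $|q|<\kappa/4$ and, for $1\le j\le m$, all entries of $u_j$ exceed $R$ and $R/2<v_j<3R$. We initialize in the open subset $U_R^0$ on which $|q|<\kappa/8$ and these entries and weights all lie in $(R,2R)$. Its points have norm at most $CR$.

**Lemma 14.** *For large $R$, we have $\mathcal L>\mathcal L_c$ on $U_R$. While a gradient flow started in $U_R^0$ stays in $U_R$, every entry of $\dot u_j$ is $\asymp R\,\sigma_p'(z_j)$. The flow cannot leave $U_R$ before the quantity*

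$$I(t)=\sum_{j=1}^m\int_{z_j(0)}^{z_j(t)}z^{1-p}\,dz$$

*reaches $cR^2$.*

*Proof.* We have $\sigma_p'=\phi'\sigma_p\tau$, where $\phi'\ge1$ and $\phi'(z)\asymp z^{p-1}$ for $z\ge1$. Hence

$$\tau(z)/\sigma_p'(z)\asymp z^{1-p}\qquad(z\ge1). \tag{10}$$

Since $\phi''/\phi'\to0$, both $\log\tau$ and $\log\sigma_p'$ have derivative at most $-1/2$ for large $z$. On $U_R$, condition (2) gives $z_j\ge R$ and $n_{j\alpha}-z_j\ge cR$ for $\alpha\neq1$. The first sample therefore dominates:

$$\tau(n_{j\alpha})\le e^{-cR}\tau(z_j),\qquad\sigma_p'(n_{j\alpha})\le e^{-cR}\sigma_p'(z_j)\qquad(\alpha\ne1). \tag{11}$$

Also $\tau(z_j)\le e^{-R}$. For large $R$, the residuals are thus bounded independently of $R$, and $r_1\le-\kappa/2$.

Expanding the squares and using (11), we obtain

$$\mathcal L-\mathcal L_c=\sum_\alpha(f(x_\alpha)-\bar y)^2+2\sum_{j=1}^m v_j\sum_\alpha(y_\alpha-\bar y)\tau(n_{j\alpha})>0. \tag{12}$$

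The flow satisfies $\dot u_j=-2v_j\sum_\alpha r_\alpha\sigma_p'(n_{j\alpha})\tilde x_\alpha$. All entries of $\tilde x_1$ are positive, so (11) gives the claim on $\dot u_j$. In particular, the entries of $u_j$ increase, and $\dot z_j\asymp R\sigma_p'(z_j)$.

For the output layer we have $\dot v_0=-2\sum_\alpha r_\alpha$, and hence

$$\dot v_j-\dot v_0=2\sum_\alpha r_\alpha\tau(n_{j\alpha})=O(\tau(z_j)),\qquad \dot q=-2(m+1)Nq+O\Big(R\sum_j\tau(z_j)\Big). \tag{13}$$

The second equation keeps $|q|\le\kappa/8+O(Re^{-R})$. So the flow can leave $U_R$ only through a constraint on some $v_j$.

By (10) and a change of variables,

$$\sum_j\int_0^t\tau(z_j)\,ds\le C\,I(t)/R .$$

By (13), the total variation of each $v_j-v_0$ is then at most $CI(t)/R$. Each $v_j$ is a fixed affine function of $q$ and of these differences, so

$$|v_j(t)-v_j(0)|\le C+C\,I(t)/R. \tag{14}$$

An exit requires a change of at least $R/2$, and therefore $I(t)\ge cR^2$. ∎

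*Proof of Theorem 5.* Consider a point at which all entries of all $u_j$ equal $+\infty$, all $v_j$ with $j\ge1$ lie in $(R/2,3R)$, and $q=0$. The loss tends to $\mathcal L_c$ at this point, and $U_R$ is the finite part of a neighborhood of it. By Lemma 14, it is a local minimum at infinity. It is suboptimal, because the expression in (12) becomes negative if we fix large finite $u_j$, keep $q=0$, and make $v_1,\dots,v_m$ equal, small and negative.

Now start the flow in $U_R^0$. If it stays in $U_R$ forever, then $\dot z_j\asymp R\sigma_p'(z_j)$ forces $z_j\to\infty$. The entries of $u_j$ grow at comparable rates, so they all tend to $+\infty$.

Let $p\le2$. Staying in $U_R$ forever then makes $I(t)\to\infty$. Whether or not the flow leaves $U_R$, the quantity $I(t)$ thus reaches $cR^2$ while $\mathcal L\ge\mathcal L_c$. Since $z_j(0)\ge R$ and $z_j(t)\le C(R+\ell_t)$, at that time

$$cR^2\le m\int_R^{C(R+\ell_t)}z^{1-p}\,dz .$$

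This proves the first two claims.

Let $p>2$. Then $I(t)\le mR^{2-p}/(p-2)$, so for large $R$ the flow never leaves $U_R$. The differences $v_j-v_0$ have finite total variation, and (13) gives $q\to0$. Hence $\mathbf v$ converges, and by (14) the limits of $v_1,\dots,v_m$ lie in $(R/2,3R)$. The flow converges to one of the minima described above. ∎

### B. Divergence Below the Loss of the Best Constant

**Example 15.** Take one hidden $\tanh$ neuron and a number $k>0$. Assign the targets $\pm(1+k)$ to the inputs $\pm1$, and the targets $\pm(1-k)$ to the inputs $\pm2$. By symmetry, biases that start at zero remain zero. Then $f(x)=v\tanh(ax)$ and

$$\mathcal L=2(v\tanh a-1-k)^2+2(v\tanh2a-1+k)^2 .$$

Start from $v=1$ and a large $a$. The flow satisfies

$$\dot v=-8(v-1)+O(e^{-2a}),\qquad \dot a=16k\,e^{-2a}\big(1+O(|v-1|+e^{-2a})\big).$$

Hence $a=\frac12\log t+O(1)$, $v=1+O(1/t)$ and $\mathcal L-4k^2\asymp1/t$. Both rates in Theorem 8 are attained. The gradient is of order $e^{-2a}$, so the exponential term in Theorem 7 cannot be replaced by one with subexponential decay.

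Finally, $\mathcal L_\infty/\mathcal L_c=k^2/(1+k^2)$ is arbitrarily close to $1$. The level $\mathcal L_c$ in Theorem 3 therefore cannot be lowered by any fixed factor.

### C. A Discussion of Limitations

The return from infinity can be slow. For the sigmoid, Lemma 14 gives $\dot z_j\le CRe^{-z_j}$, so the excursions of Theorem 5 take time at least $\exp(cR^2)$. In an experiment they would be hard to tell from convergence to a point at infinity.

Our proof of Lemma 9 is by contradiction and gives no values for the constants. It requires an activation function built from exponentials and logarithms. In particular, we have not treated the error function, although its tails are of the borderline type.

Two questions remain open. For deep networks, we do not know whether the finite critical points in Proposition 6 attract only a null set of initializations. We also do not determine which local minima at infinity with value below $\mathcal L_c$ attract an open set.

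## VIII. Conclusion

The local minima at infinity constructed in [19] are present in sigmoid networks for almost every data set, yet no descent path reaches them. While the loss is at least that of the best constant, the output layer bounds the excess loss that a path can accumulate. The gradient inequality shows that tripling a length $D$ costs at least a multiple of $D^{2-p}$ of this amount. These costs have a finite sum exactly when $p>2$, and in that case traps at infinity do occur. Local minimality at infinity therefore does not by itself decide whether a point can stop training.

## Appendix: Proof of Proposition 6

Let $F(\mathbf w)=[f(x_\alpha)]_\alpha$. Write $J$ for its Jacobian, $H$ for the Hessian of $\mathcal L$, and $\mathbf 1$ for the vector of ones.

By Theorem 3, a flow that never drops below $\mathcal L_c$ converges to a critical point with $\mathcal L\ge\mathcal L_c$. At a critical point, $F$ is the orthogonal projection of $y$ onto the span of $\mathbf 1$ and the activation vectors of the last hidden layer. Thus $\mathcal L\ge\mathcal L_c$ forces $F=\bar y\mathbf 1$.

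**Claim.** *For almost every $y$, every critical point with $F=\bar y\mathbf 1$ and $H\succeq0$ satisfies $\operatorname{Im}J=\mathbb R\mathbf 1$.*

The set of $y$ for which this fails is definable in the real exponential field. Suppose that it has positive measure. Definable choice and $C^1$ cell decomposition [8] then give a $C^1$ family of counterexamples $\mathbf w(y)$ on an open set. Let $Q$ be the derivative of this family. Differentiating $J^\top(F-y)=0$ and $F=\bar y\mathbf 1$ with respect to $y$ gives

$$HQ=2J^\top,\qquad JQ=\tfrac1N\mathbf 1\mathbf 1^\top .$$

For $\xi\perp\mathbf 1$ we obtain $(Q\xi)^\top H(Q\xi)=2\xi^\top JQ\xi=0$. Since $H\succeq0$, it follows that $2J^\top\xi=HQ\xi=0$. Thus $\operatorname{Im}J\subseteq\mathbb R\mathbf 1$, and the output bias gives equality. This contradiction proves the claim.

Fix $y$ as in the claim, and suppose that a local minimum has $F=\bar y\mathbf 1$. Let $l$ be the last layer whose activations are not the same for all samples, counting the input as layer $0$. Then the pre-activations of layer $l+1$ are the same for all samples. So is the derivative of the output with respect to the first of these pre-activations.

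This derivative equals $1$ if layer $l+1$ is the output layer. Otherwise it is an analytic function of the later weights, and it is positive when they are all positive. An arbitrarily small change of these weights therefore makes it nonzero. The output remains constant on the samples, and a small change of $v_0$ restores $F=\bar y\mathbf 1$.

The new point has the same loss and is arbitrarily close to the old one, so it is again a local minimum. At this point, consider the weight from a non-constant neuron of layer $l$ to the first neuron of layer $l+1$. The derivative of $F$ with respect to this weight is a non-constant vector, which contradicts the claim. This proves the first assertion.

Now let the network have one hidden layer, and suppose that a critical point has $F=\bar y\mathbf 1$ and $H\succeq0$. Choose an input coordinate $i$ that is not constant on the samples. By the claim, $\partial F/\partial v_1$ is a constant vector, so the first hidden neuron has the same pre-activation $n_1$ on all samples. The vector $\partial F/\partial u_{1,i}=[v_1\sigma'(n_1)x_{\alpha,i}]_\alpha$ is constant as well, so $v_1=0$. Therefore

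$$\frac{\partial^2\mathcal L}{\partial u_{1,i}^2}=0,\qquad\frac{\partial^2\mathcal L}{\partial u_{1,i}\,\partial v_1}=2\sigma'(n_1)\sum_\alpha(\bar y-y_\alpha)x_{\alpha,i}.$$

The second expression is nonzero for almost every $y$, which contradicts $H\succeq0$. Hence the Hessian has a negative eigenvalue at every possible limit point. The initializations from which a smooth gradient flow converges to such points form a null set [4]. ∎
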